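# When Does Stochastic Localization Beat Its Inner Markov Chain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic localization (SL) samples a binary quadratic distribution by repeatedly estimating a posterior mean with an inner Markov chain. We compare this algorithm with running a chain directly on the target. Our main theorem covers every full-support distribution on $\{-1,1\}^N$ and every reversible single-site inner chain. If inner runs of length $n$, from their worst initial state, have small integrated squared bias along the SL path, then Glauber dynamics for the target already has relaxation time $O(nN^2\log N)$. For Glauber inner chains we also prove two versions with no dimension factor in the time bound. One concerns stationary starts. The other extends the monotone-coupling bound on the spectral gap to non-monotone systems, after a maximum over pinnings.

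We then analyze two initializations from end to end. With one persistent Glauber chain and a fine step size, SL reproduces its initial law whenever that law is the target or is sufficiently metastable. With restarts from the empty set, SL can gain superpolynomially. It samples the maximum-clique distribution of $G(N,1/2)$ with a planted clique of size between $\sqrt N\log^5N$ and $N^{1-\varepsilon}$ in polynomial time, at polynomial inverse temperatures $\beta\ge N^4$. The inner chain alone needs $N^{\Omega(\log N)}$ steps, even with the same restarts.

## 1. Introduction

A binary quadratic distribution (BQD) is a Gibbs measure
$$\nu(x)\propto e^{-\frac\beta2\langle x,Wx\rangle+\langle x,b\rangle},\qquad x\in\{-1,1\}^N. \tag{1}$$
The class includes Ising models and the standard quadratic encodings of maximum cut, independent set and clique.

Wang et al. (2025) proposed to sample (1) by stochastic localization (SL), with an off-the-shelf Markov chain estimating the posterior mean at each iteration. They studied Poincaré inequalities for the late posteriors, where the external field is strong, and left the convergence of the whole process open. The same design is used for continuous targets (X. Huang et al., 2024; Grenioux et al., 2024).

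There is a good reason to hope for a gain. To sample, a chain must equilibrate $2^N$ probabilities. Inside SL it only has to deliver $N$ means, and it works on posteriors that become more concentrated. This leads to the following question.

*Can SL sample in polynomial time from a distribution on which its inner chain fails?*

We show that the answer depends on how the inner chain is initialized.

- **Accuracy from arbitrary starts forces mixing.** Suppose a reversible single-site chain estimates the posterior means along the SL path with small bias from every start. Then plain Glauber dynamics has a spectral gap, up to a polynomial loss (Theorem 4.3). For Glauber inner chains, small mean squared error from a stationary start gives warm-start mixing on the time scale of a single inner run (Theorem 4.4).
- **A persistent chain preserves its initial law.** We bound the total variation error of SL with one persistent Glauber chain, without assuming that any posterior mixes (Theorem 4.5). At a fine step size, the algorithm is correct if started from the target. If started from the target conditioned on a deep well, it stays in that well.
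- **Biased restarts can win.** On low-temperature planted clique instances, SL with restarts from the empty set samples the target in polynomial time, while the inner chain alone needs superpolynomial time (Theorem 4.6).

Thus SL can beat its inner chain. However, for polynomially bounded coefficients and reversible single-site samplers, no superpolynomial gain over Glauber dynamics can be proved by extending the arbitrary-start error bounds of Wang et al. to the whole path.

## 2. Preliminaries

### 2.1. Notations

Let $\Omega=\{-1,1\}^N$, and let $x_{\sim i}$ be $x$ with site $i$ removed. We write $\|\cdot\|$ for the Euclidean norm and $m(\mu)$ for the mean of $\mu$. For $y\in\mathbb R^N$, the tilt of $\mu$ is $\mu_y(x)\propto\mu(x)e^{\langle y,x\rangle}$. Unless stated otherwise, $\nu$ is any distribution on $\Omega$ with full support. Constants $C,c>0$ may change from line to line.

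### 2.2. Discrete MCMC Samplers

Glauber dynamics for $\mu$ has kernel $P_\mu=\frac1N\sum_i\mathbb E_\mu[\,\cdot\mid x_{\sim i}]$. As an average of projections, it has spectrum in $[0,1]$. We write $\gamma(\mu)$ for its spectral gap. Its Dirichlet form is a sum over the edges of the cube:
$$\mathcal E_\mu(f)=\frac1N\sum_{\{x,x'\}}\frac{\mu(x)\mu(x')}{\mu(x)+\mu(x')}\big(f(x)-f(x')\big)^2 .$$
This expression is concave in $\mu$.

An *inner sampler* is a measurable family $(Q_y)$ of $\nu_y$-reversible kernels that change at most one site per step. Examples are Glauber dynamics, Metropolis chains, and the single-site gradient-informed Metropolis–Hastings samplers used by Wang et al. Reversibility gives $\nu_y(x)Q_y(x,x')\le\min\{\nu_y(x),\nu_y(x')\}$. Hence
$$\langle f,(\mathrm{Id}-Q_y)f\rangle_{\nu_y}\le\kappa\,\mathcal E_{\nu_y}(f), \tag{2}$$
with $\kappa=2N$ in general and $\kappa=1$ for Glauber dynamics.

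### 2.3. SL for Sampling

Under $\mathbb P_q$, let $X\sim q$ and $Y_t=tX+B_t$, where $B$ is an independent Brownian motion. Let $\mathcal F_t$ be the filtration of $Y$, and put $q_t=q_{Y_t}$. We omit the subscript of $\mathbb P_q$ when $q=\nu$.

We use the following standard facts (Eldan, 2013; El Alaoui & Montanari, 2022). The conditional law of $X$ given $\mathcal F_t$ is $q_t$. For an $\mathcal F_t$-Brownian motion $\hat B$,
$$dY_t=m(q_t)\,dt+d\hat B_t,\qquad d\,q_t(f)=\langle\operatorname{Cov}_{q_t}(f,x),d\hat B_t\rangle. \tag{3}$$
The Gaussian tail bound gives
$$\mathbb P_q(\operatorname{sign}Y_T\ne X)\le Ne^{-T/2}. \tag{4}$$
As in Eldan et al. (2022), optional stopping and concavity give, for bounded stopping times $\tau$,
$$\mathbb E\,\mathcal E_{\nu_\tau}(f)\le\mathcal E_\nu(f). \tag{5}$$

A general schedule $\alpha(t)X+\sigma B_t$ produces the same family of random posteriors, at time $\alpha(t)^2/(\sigma^2t)$. We work with $\alpha(t)=t$ and $\sigma=1$.

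## 3. Stochastic Localization with an Inner Chain

We study Algorithm 1 of Wang et al. on the grid $t_k=(k+1)\delta$, with horizon $T=t_K$ and rounded output.

> **Algorithm 1.** Draw $\tilde Y_0\sim\mathcal N(0,\delta\,\mathrm{Id})$. For $k=0,\dots,K-1$:
>
> 1. Choose an initial state $x_0$ and run $Q_{\tilde Y_k}$ to obtain $x_1,\dots,x_n$.
> 2. Form the estimate $\bar x=\frac1n\sum_{j=1}^nx_j$.
> 3. Draw $\tilde Y_{k+1}\sim\mathcal N(\tilde Y_k+\delta\bar x,\ \delta\,\mathrm{Id})$.
>
> Output $\hat X=\operatorname{sign}\tilde Y_K$.

The inner chain is *persistent* if each run starts where the previous one ended. It is *restarted* if each run starts at a fixed state.

**Physical Intuition.** Suppose the target has two wells that the chain cannot cross. They may have the same mean, so a trapped chain may look accurate at first. But SL eventually decides between the wells, and it learns only through the difference of their posterior means. That difference must therefore become visible at some time. By (5), tilting does not increase the flow between the wells on average. The chain is then still trapped, and its estimate is wrong.

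Wrong estimates can nevertheless be useful. At low temperature, SL accumulates them for a long time before the field affects the chain. A slight preference of a restarted chain for the optimal solution can then grow into a decisive field.

## 4. Theoretical Analysis

Section 4.1 defines the error of the inner estimates. Sections 4.2 and 4.3 derive mixing from accuracy. Sections 4.4 and 4.5 treat persistent and restarted chains. The proofs are in Appendix A.

### 4.1. Setup and Key Assumptions

For a run of $Q_y$ of length $n$, define
$$\mathrm{bias}_n(y)=\max_{x\in\Omega}\big\|\mathbb E[\bar x\mid x_0=x]-m(\nu_y)\big\|,\qquad \mathrm{mse}_n(y)=\mathbb E_{x_0\sim\nu_y}\|\bar x-m(\nu_y)\|^2 .$$
The usual analysis of a diffusion sampler requires the squared drift error to have a small integral along the exact process (S. Chen et al., 2023). Our main condition asks this only of the bias, and only to constant accuracy.

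**Condition 4.1.** With $T_N=2\log(100N)$,
$$\mathbb E\int_0^{T_N}\mathrm{bias}_n(Y_t)^2\,dt\le\frac1{100}.$$

The condition allows large variance and allows failure at atypical fields. An initial interval $[0,t_0]$ contributes at most $4Nt_0$.

### 4.2. Warm-up Case: One-Site Marginals Determine the Spectral Gap

We first consider infinite fields. In this subsection, $\nu$ is any full-support distribution on $\Sigma^N$, where $\Sigma$ is a finite alphabet with at least two letters. A *pinning* $\mu$ is $\nu$ conditioned on the values at a proper subset of the sites, possibly empty. Let $\gamma_*$ be the least value of $\gamma(\mu)$ over pinnings.

For Glauber dynamics under $\mu$, let
$$\rho_i^\mu(n)=\max\big\{\langle g,P_\mu^ng\rangle_\mu:\ g\text{ depends only on site }i,\ \mu(g)=0,\ \mu(g^2)=1\big\},$$
with $\rho_i^\mu(n)=0$ at pinned sites. Let $d_i^\mu(n)$ be the largest total variation distance between the laws of spin $i$ after $n$ steps from two initial states in the support of $\mu$.

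**Theorem 4.2.** *For every $n\ge1$,*
$$(1-\gamma_*)^n\le\max_\mu\sum_i\rho_i^\mu(n)\le N(1-\gamma_*)^n .$$
*Moreover $\rho_i^\mu(n)\le d_i^\mu(n)$. In particular, suppose that under every pinning and from every start, each one-site marginal is within $1/(4N)$ of equilibrium after $n$ steps. Then $\gamma(\nu)\ge1/(2n)$.*

For ferromagnets, the bound $(1-\gamma(\nu))^n\le\sum_id_i^\nu(n)$ follows from the monotone coupling. Theorem 4.2 shows that, after a maximum over pinnings, it holds without monotonicity and with the same constant.

### 4.3. Poincaré Inequalities from Accurate Posterior Means

Our main theorem needs accuracy only at the fields that SL typically visits.

**Theorem 4.3.** *If some inner sampler satisfies Condition 4.1, then*
$$\gamma(\nu)\ge\frac1{50\,\kappa\,nN\,T_N}.$$

The mixing time of Glauber dynamics is $O(\gamma(\nu)^{-1}\log(1/\min_x\nu(x)))$ (Levin & Peres, 2017). Thus, if the coefficients in (1) are polynomially bounded and Condition 4.1 holds with polynomial $n$, plain Glauber dynamics mixes in polynomial time from every state.

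The next theorem gives the inner chain a stationary start for free, and its time bound has no dimension factor.

**Theorem 4.4.** *Let the inner sampler be Glauber dynamics, and put $A_T=\int_0^T\mathrm{mse}_n(Y_t)\,dt$. For all $a,T>0$ and $f:\Omega\to[0,1]$,*
$$\operatorname{Var}_\nu(f)\le(e^a-1)\,n\,\mathcal E_\nu(f)+e^a\Big(\tfrac14\mathbb P(A_T\ge a)+Ne^{-T/2}\Big). \tag{6}$$
*Consequently, for every initial law $\mu\le M\nu$ and every $j\ge0$,*
$$\chi^2(\mu P_\nu^j\,\|\,\nu)\le Me^{-j/n}+M^2\big(\mathbb EA_T+2Ne^{-T/2}\big). \tag{7}$$

Algorithm 1 spends $Kn$ steps. When its integrated error is small, (7) shows that a few multiples of $n$ steps already suffice for the plain chain from a warm start.

### 4.4. End-to-End Guarantee for a Persistent Chain

For a law $q$ on $\Omega$, not necessarily of full support, define its local divergence from $\nu$ by
$$\iota(q)=\frac1N\sum_i\mathbb E_{x\sim q}\,\mathrm{KL}\big(q(\cdot\mid x_{\sim i})\,\|\,\nu(\cdot\mid x_{\sim i})\big).$$

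**Theorem 4.5.** *Run Algorithm 1 with $T\ge1$ and one persistent Glauber chain, started from a law $\mu$ independently of $\tilde Y_0$. There is an absolute constant $C$ such that, for every law $q$,*
$$\mathrm{TV}(\hat X,q)\le\mathrm{TV}(\mu,q)+K\sqrt{n\,\iota(q)/2}+CT\sqrt{\delta(n+N)^3\log(eK)}+Ne^{-T/2}.$$

Taking $q=\nu$ gives a convergence rate for the whole algorithm. If a burn-in brings $\mu$ within $\eta$ of $\nu$, then $K=\tilde O((n+N)^3/\eta^2)$ iterations give error $O(\eta)$. No posterior has to mix.

Taking $q=\nu(\cdot\mid A)$ gives the corresponding obstruction. Let $\partial A$ be the outer vertex boundary of $A$. The inequality $\log(1+z)\le z$ gives $\iota(q)\le\nu(\partial A)/\nu(A)$. If this ratio is superpolynomially small, a polynomial-time run with a fine step size started from $q$ returns approximately $q$.

### 4.5. A Superpolynomial Gain from Restarts

Let $G$ be $G(N,1/2)$ with a clique planted on a set $S$ of size $s$. Identify $x$ with $I=\{v:x_v=1\}$, and let $\bar e(I)$ count the non-adjacent pairs in $I$. The maximum-clique BQD is
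$$\nu(I)\propto\exp\big(\beta|I|-\beta\lambda\,\bar e(I)\big). \tag{8}$$
Wang et al. use this target with $\lambda=1.0001$. The limit $\lambda=\infty$ is the measure on cliques studied by Jerrum (1992).

**Theorem 4.6.** *Fix $\varepsilon\in(0,\frac12)$, $\lambda\in(1,\infty]$ and $D\ge4$. Suppose that*
$$\sqrt N\log^5N\le s\le N^{1-\varepsilon},\qquad N^4\le\beta\le N^D,$$
$$10N\le n\le N^D,\qquad N^{-D}\le\delta\le1,\qquad 2\beta\le T\le3\beta .$$
*Let the inner sampler be Glauber dynamics or the Metropolis chain with uniform single-flip proposals. With probability $1-o(1)$ over $G$, the following hold.*

1. *We have $\nu(S)=1-o(1)$. Algorithm 1, restarted at the empty set, satisfies $\mathrm{TV}(\hat X,\nu)=o(1)$.*
2. *The same chain, run on $\nu$ from the empty set, visits $S$ within $N^{\log N}$ steps with probability at most $N^{-c\log N}$, where $c=c(\varepsilon)>0$.*

By part 2, polynomially many restarts do not help the plain chain. The inner estimates are initially far from accurate: each planted coordinate has posterior mean near $+1$ and expected estimate near $-1$.

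## 5. Related Work

**SL as an algorithm.** Grenioux et al. (2024) developed SL with Markov chain estimates for continuous targets, and Kellermann (2026) gave total variation guarantees for that method. Mixing in strong fields is studied by Wang et al. (2025) and Bandeira et al. (2026). Our main theorem goes in the converse direction, from accuracy of the estimates to mixing of the target.

**SL as a proof technique.** Eldan et al. (2022) and Chen & Eldan (2022) derive spectral gaps from covariance bounds along a localization. Spectral independence (Anari et al., 2020) is the analogue for pinnings. Covariance bounds along typical paths give weak Poincaré inequalities (El Alaoui et al., 2023; B. Huang et al., 2024; see also Davies et al., 2026). Theorem 4.4 uses this scheme with the error of a time average in place of the static covariance. That error can be small even when the covariance is large. Related negative Sobolev norms of linear functions appear in Klartag & Lehec (2022).

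The conditioning step in Theorem 4.2 is in the style of Carlen et al. (2003). For ferromagnets, Nacu (2003) showed that a slowest eigenfunction can be chosen increasing. The role of $\iota(q)$ follows the locally stationary distributions of Liu et al. (2024).

**Planted clique.** Z. Chen et al. (2023) proved that, for $s=\lfloor N^\alpha\rfloor$ with $\alpha<1$, Jerrum's chain from the empty set needs superpolynomial time when $\beta=o(\log N)$ or $\beta=\omega(\log N)$. Its failure is therefore not peculiar to our temperature. Gheissari et al. (2023) find cliques of size $C\sqrt N$ with a different Hamiltonian and chain, started from the full vertex set. Degree counting works at $C\sqrt{N\log N}$ (Kučera, 1995). Theorem 4.6 does not improve these thresholds. It shows that SL extracts a degree-like signal from a failing chain, with no problem-specific post-processing.

## 6. Conclusion and Discussion

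For reversible single-site samplers, estimating the SL posterior means from arbitrary starts is, up to polynomial factors, at least as hard as relaxing on the target. One persistent Glauber chain at a fine step size does not escape a deep well in which it has equilibrated. Restarted chains can give a superpolynomial gain, and in our example they do so through their bias.

The theorems do not cover multi-site samplers such as DMALA. Nor do they exclude a gain from estimates that are accurate only from a specially chosen start. It also remains open whether Theorem 4.6 holds at moderate temperature.

## A. Proofs for Main Theorems

**General Proof Sketch.** Theorems 4.2–4.4 show that a slow mode becomes visible to one-site functions under localization. Theorem 4.5 charges the discretization error to the variance dissipated by the chain. Theorem 4.6 reduces the inner runs to the random greedy algorithm and follows the accumulated field.

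### A.1. Proof of Theorem 4.2

The upper bound follows from $\rho_i^\mu(n)\le(1-\gamma(\mu))^n$.

For the lower bound, choose a pinning $\mu$ with $\gamma(\mu)=\gamma_*$. Full support gives $\gamma_*>0$. Let $f$ be a corresponding eigenfunction with mean $0$ and variance $1$. Put
$$e_i=\tfrac1N\mathbb E_\mu\operatorname{Var}(f\mid x_{\sim i}),\qquad v_i=\operatorname{Var}_\mu(\mathbb E[f\mid x_i]).$$
Then $\sum_ie_i=\gamma_*$. Each $\mu(\cdot\mid x_i)$ is a pinning or a point mass, so
$$\gamma_*-e_i=\mathbb E\,\mathcal E_{\mu(\cdot\mid x_i)}(f)\ge\gamma_*\,\mathbb E\operatorname{Var}(f\mid x_i)=\gamma_*(1-v_i).$$
Thus $\gamma_*v_i\ge e_i$. Summing over $i$ gives $\sum_iv_i\ge1$.

When $v_i>0$, let $g_i=\mathbb E[f\mid x_i]/\sqrt{v_i}$. Since $P_\mu$ has nonnegative spectrum,
$$\rho_i^\mu(n)\ge\langle g_i,P_\mu^ng_i\rangle\ge(1-\gamma_*)^n\langle g_i,f\rangle^2=(1-\gamma_*)^nv_i .$$
Summing proves the lower bound.

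At a free site, $\rho_i^\mu(n)$ is the second eigenvalue of the reversible kernel that sends spin $i$ at time $0$ to spin $i$ at time $n$ in the stationary chain. It is therefore at most the largest total variation distance between two rows of that kernel. By convexity, this distance is at most $d_i^\mu(n)$.

Under the last hypothesis, $d_i^\mu(n)\le1/(2N)$. Hence $1-n\gamma_*\le(1-\gamma_*)^n\le1/2$. ∎

### A.2. Proof of Theorem 4.3

Write $\gamma=\gamma(\nu)$ and $T=T_N$.

**A nearly stationary law.** Let $f\neq0$ satisfy $P_\nu f=(1-\gamma)f$. Choose its sign so that $A=\{f>0\}$ has $\nu(A)\le1/2$. Put $g=f_+/\|f_+\|_{L^2(\nu)}$. Since $P_\nu f_+\ge(1-\gamma)f$, we have $\mathcal E_\nu(g)\le\gamma$.

Let $q=g^2\nu$, which is supported on $A$. The density of $\mathbb P_q$ with respect to $\mathbb P$ on $\mathcal F_t$ is $Z_t=\nu_t(g^2)>0$. Put $g_t=g/\sqrt{Z_t}$ and $R_t=\mathcal E_{\nu_t}(g_t)$. Then $q_t=g_t^2\nu_t$, and (5) gives
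$$\mathbb E_qR_t=\mathbb E\,\mathcal E_{\nu_t}(g)\le\gamma. \tag{9}$$

**The two drifts are close.** Fix $t$ and $Y_t$, and let $(x_j)$ be a stationary run of $Q=Q_{Y_t}$. For $r\in[-1,1]$ we have $1-r^j\le j(1-r)$. Together with (2), this gives
$$\mathbb E\big(g_t(x_j)-g_t(x_0)\big)^2\le2\kappa nR_t\qquad(j\le n).$$
By Cauchy–Schwarz and $\nu_t(g_t^2)=1$,
$$\mathrm{TV}(q_tQ^j,q_t)\le\tfrac12\mathbb E\big|g_t^2(x_j)-g_t^2(x_0)\big|\le\sqrt{2\kappa nR_t}.$$

Now start an inner run from $q_t$. The expectation of $\bar x$ is within $2\sqrt N\sqrt{2\kappa nR_t}$ of $m(q_t)$, and within $\mathrm{bias}_n(Y_t)$ of $m(\nu_t)$. Therefore
$$\|m(q_t)-m(\nu_t)\|^2\le2\,\mathrm{bias}_n(Y_t)^2+16\kappa nNR_t. \tag{10}$$

Let $\tau$ be the smaller of $T$ and the first time at which $\int_0^t\mathrm{bias}_n(Y_u)^2du=1/10$. The drifts in (3) are bounded. Girsanov's theorem, (9) and (10) give
$$\mathrm{KL}\big(\mathbb P_q|_{\mathcal F_\tau}\,\|\,\mathbb P|_{\mathcal F_\tau}\big)=\tfrac12\mathbb E_q\int_0^\tau\|m(q_t)-m(\nu_t)\|^2dt\le\tfrac1{10}+8\kappa nNT\gamma. \tag{11}$$

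**The two processes are distinguishable.** The event $F=\{\tau=T,\ \operatorname{sign}Y_T\notin A\}$ belongs to $\mathcal F_\tau$. Condition 4.1 gives $\mathbb P(\tau<T)\le0.1$. By (4),
$$\mathbb P(F)\ge0.5-0.1-0.01=0.39,\qquad\mathbb P_q(F)\le0.01 .$$
By Pinsker's inequality, the left side of (11) is at least $2(0.38)^2>0.28$. Hence $8\kappa nNT\gamma\ge0.18$, which implies the claim. ∎

### A.3. Proof of Theorem 4.4

**Lemma A.1.** *For Glauber dynamics, every $y$ and every $f$,*
$$\|\operatorname{Cov}_{\nu_y}(f,x)\|^2\le\mathrm{mse}_n(y)\big(\operatorname{Var}_{\nu_y}(f)+n\,\mathcal E_{\nu_y}(f)\big).$$

*Proof.* Let $(\phi_k)$ be an orthonormal eigenbasis of the mean-zero functions, with eigenvalues $r_k\in[0,1)$. Put $f_k=\langle f,\phi_k\rangle$ and $c_k=\mathbb E_{\nu_y}[\phi_k(x)x]\in\mathbb R^N$. For $r\in[0,1)$,
$$\frac1{n^2}\sum_{j,l=1}^nr^{|j-l|}\ge\frac1n\sum_{i=0}^{n-1}r^i=\frac{1-r^n}{n(1-r)}\ge\frac1{1+n(1-r)}.$$
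The first inequality holds row by row. The last uses $r^n\le1/(1+n(1-r))$. Hence
$$\mathrm{mse}_n(y)\ge\sum_k\frac{\|c_k\|^2}{1+n(1-r_k)}.$$
Apply Cauchy–Schwarz to $\operatorname{Cov}(f,x)=\sum_kf_kc_k$ with weights $1+n(1-r_k)$. ∎

Put $V_t=\operatorname{Var}_{\nu_t}(f)$. By (3), $V_t$ has drift $-\|\operatorname{Cov}_{\nu_t}(f,x)\|^2$. By Lemma A.1, the process
$$e^{A_t}V_t+n\int_0^te^{A_u}\mathcal E_{\nu_u}(f)\,dA_u$$
is a bounded submartingale on $[0,T]$. Let $\tau_z=T\wedge\inf\{t:A_t\ge z\}$. Stop at $\tau_a$ and change variables to $z=A_u$. This gives
$$V_0\le e^a\,\mathbb EV_{\tau_a}+n\int_0^ae^z\,\mathbb E\,\mathcal E_{\nu_{\tau_z}}(f)\,dz .$$
By (5), the last term is at most $(e^a-1)n\mathcal E_\nu(f)$. Also $\mathbb EV_{\tau_a}\le\frac14\mathbb P(A_T\ge a)+\mathbb EV_T$, and (4) gives
$$\mathbb EV_T\le\mathbb E\big(f(X)-f(\operatorname{sign}Y_T)\big)^2\le Ne^{-T/2}.$$
This proves (6).

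Take $a=\log2$ and apply Markov's inequality. Then $\operatorname{Var}_\nu(f)\le n\mathcal E_\nu(f)+\eta$, where $\eta=\mathbb EA_T+2Ne^{-T/2}$.

Let $g_j=P_\nu^j(d\mu/d\nu)$, which takes values in $[0,M]$, and let $v_j=\operatorname{Var}_\nu(g_j)$. Nonnegativity of the spectrum gives
$$v_j-v_{j+1}\ge\mathcal E_\nu(g_j)\ge(v_j-M^2\eta)/n .$$
Iterating from $v_0\le M$ proves (7). ∎

### A.4. Proof of Theorem 4.5

Put $\vartheta=\sqrt{n\iota(q)/2}$ and $\eta=T\sqrt{\delta(n+N)^3\log(eK)}$. We may assume $K\vartheta\le1$ and $\eta\le1$.

Let $\Pi_k$ be the law of $(X,Y_{t_k})$ under $\mathbb P_q$. Let $R$ be the kernel of one iteration, acting on the pair (chain state, field). Let $R'$ be the same kernel with Glauber dynamics for $q_y$ in place of $\nu_y$.

**Replacing $\nu$ by $q$.** Condition on $X_{\sim i}$ and apply the chain rule for relative entropy to $(X_i,Y_{t_k})$. The expected divergence between the two posteriors of $X_i$ is then at most the divergence between the two priors. Summing over the $n$ inner steps and applying Pinsker's inequality gives
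$$\mathbb E_{z\sim\Pi_k}\mathrm{TV}\big(R(z,\cdot),R'(z,\cdot)\big)\le\vartheta .$$

Fix $F\subseteq\Omega$. Define $u_K(x,y)=\mathbf 1\{\operatorname{sign}y\in F\}$, and recursively $u_k=Ru_{k+1}$ and $u_k'=R'u_{k+1}$. These functions take values in $[0,1]$, and
$$\Pi_k|u_k-u_k'|\le\vartheta. \tag{12}$$

**Shifting the field.** Fix $k$. Draw $(x_0,y)\sim\Pi_k$ and run $n$ Glauber steps for $q_y$. Every pair $(x_j,y)$ has law $\Pi_k$. Let $\omega$ record the states and the updated sites, and let $\psi(\omega,y)$ be the joint density.

As a function of $y$, $\psi$ is a constant times the $\mathcal N(t_kx_0,t_k\mathrm{Id})$ density times at most $n$ factors of the form $(1+e^{\pm2(y_i+\theta)})^{-1}$. The logarithm of each factor has first derivative at most $2$ and second derivative at most $1$ in absolute value.

Put $\Lambda_k=2n+N/\sqrt{t_k}$. For any direction $a=a(\omega)\in[-1,1]^N$, the directional derivatives in $y$ satisfy
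$$\mathbb E(\partial_a\log\psi)^2\le\Lambda_k^2,\qquad\mathbb E\big|\partial_a^2\psi/\psi\big|\le\Lambda_k^2+n+N/t_k\le2\Lambda_k^2 .$$
Let $H(\omega,y)\in[0,1]$. A change of variables and Taylor's formula for $\psi$ in $L^1$ give
$$\big|\mathbb EH(\omega,y+\delta a)-\mathbb EH\big|\le\delta\Lambda_k, \tag{13}$$
$$\big|\mathbb EH(\omega,y+\delta a)-\mathbb EH+\delta\,\mathbb E[H\,\partial_a\log\psi]\big|\le\delta^2\Lambda_k^2. \tag{14}$$

**The error of one iteration.** With $\xi$ standard Gaussian, put
$$U(x,y)=\mathbb E_\xi\,u_{k+1}(x,y+\sqrt\delta\,\xi),\qquad D_k=\mathbb E\operatorname{Var}\big(U(x_n,y)\mid x_0,y\big).$$
Given $y$, the expected conditional variance is $\langle U,(\mathrm{Id}-P_{q_y}^{2n})U\rangle_{q_y}$. Since the spectrum is nonnegative, $\mathbb E(U(x_j,y)-U(x_n,y))^2\le2D_k$ for $j\le n$.

By the definitions,
$$\Pi_ku_k'=\mathbb EU(x_n,y+\delta\bar x),\qquad\Pi_{k+1}u_{k+1}=\frac1n\sum_{j=1}^n\mathbb EU(x_j,y+\delta x_j).$$
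Expand both by (14). The zeroth-order terms agree. The first-order terms differ by
$$\frac\delta n\sum_{j=1}^n\mathbb E\big[(U(x_j,y)-U(x_n,y))\,\langle x_j,\nabla_y\log\psi\rangle\big].$$
Cauchy–Schwarz and (12) therefore give
$$|\Pi_ku_k-\Pi_{k+1}u_{k+1}|\le\vartheta+\delta\Lambda_k\sqrt{2D_k}+2\delta^2\Lambda_k^2. \tag{15}$$

**The total dissipation.** Let $Z=U(x_n,y+\delta\bar x)$, so that $u_k'=\mathbb E[Z\mid x_0,y]$. Pinsker's inequality for Gaussians gives $|Z-U(x_n,y)|\le\sqrt{\delta N}/2$. Hence
$$\mathbb E\operatorname{Var}(Z\mid x_0,y)\ge D_k/2-\delta N/4 .$$
Two applications of (13), followed by Jensen's inequality, give
$$\mathbb EZ^2\le\mathbb EU(x_n,y+\delta x_n)^2+2\delta\Lambda_k\le\Pi_{k+1}u_{k+1}^2+2\delta\Lambda_k .$$
Combining these bounds with (12),
$$D_k/2\le\Pi_{k+1}u_{k+1}^2-\Pi_ku_k^2+2\vartheta+2\delta\Lambda_k+\delta N/4 .$$
Since $\sum_k\delta\Lambda_k\le2(n+N)T$, summing gives $\sum_kD_k\le C(n+N)T$.

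We also have $\sum_k\delta^2\Lambda_k^2\le C\delta(n+N)^2T\log(eK)$. Summing (15) and applying Cauchy–Schwarz yields
$$|\Pi_0u_0-\Pi_Ku_K|\le K\vartheta+C\eta .$$
The initial law of the algorithm is within $\mathrm{TV}(\mu,q)+\sqrt{\delta N}/2$ of $\Pi_0$. By (4), $|\Pi_Ku_K-q(F)|\le Ne^{-T/2}$. Since $F$ was arbitrary, the theorem follows. ∎

### A.5. Proof of Theorem 4.6

Put $\ell=\log_2N$. By the first moment method and Chernoff's bound, with probability $1-o(1)$:

- **(G1)** every clique disjoint from $S$ has at most $3\ell$ vertices;
- **(G2)** every vertex outside $S$ has at least $s/3$ non-neighbors in $S$.

These properties make $S$ the unique maximum clique. Deleting one endpoint of each non-adjacent pair shows that $|I|-\bar e(I)\le s$ for every $I$. Hence $|I|-\lambda\bar e(I)\le s-\min\{1,\lambda-1\}$ for $I\ne S$. Since $\beta\ge N^4$, we obtain $\nu(S)=1-o(1)$.

The *greedy process* starts at $I_0=\emptyset$. At step $j$ it proposes a uniform vertex, and accepts it if the result is a clique. Write $I_\infty=\bigcup_jI_j$ and
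$$p_v=\frac1n\sum_{j=1}^n\Pr(v\in I_j\mid G),\qquad\bar p=\frac1{N-s}\sum_{v\notin S}p_v .$$

**Lemma A.2.** *Let $s\le N^{1-\varepsilon}$. With probability at least $1-e^{-\ell^2}$, the graph $G$ satisfies*
$$\Pr(I_\infty=S\mid G)\le N^{-c\log N},\qquad\Pr(F\subseteq I_\infty\mid G)\le C(\ell^2/N)^{|F|}\quad\text{for all }F\text{ with }|F|\le2. \tag{16}$$

*Proof.* Let $\Gamma(A)$ be the set of common neighbors of $A$. Put $r=\lfloor\varepsilon\ell/2\rfloor$ and $L=\lfloor\log_2(N/(C_0\ell^2))\rfloor$, where $C_0$ is a large constant.

Consider a set $A$ with $j=|A|\le L+1$ and $|A\cap S|\le r+2$. The counts $|\Gamma(A)\setminus S|$ and $|\Gamma(A)\cap S|$ are binomial. The first has mean $(N-|S\cup A|)2^{-j}$, and the second has mean at most $4N^{1-\varepsilon/2}2^{-j}$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\ell^2}$ all such sets satisfy
$$\big||\Gamma(A)|-N2^{-j}\big|\le\theta_jN2^{-j},\qquad|\Gamma(A)\cap S|\le\theta_jN2^{-j}, \tag{17}$$
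where $\theta_j=C(\ell\sqrt{2^j/N}+N^{-\varepsilon/2})$. Taking $C_0$ large ensures $\theta_j\le1/2$. Also $\sum_{j\le L+1}\theta_j=O(1)$. Fix such a graph.

Each newly accepted vertex is uniform among the common neighbors of the current set. Let $\mathcal B$ be the event that $r+1$ planted vertices occur among the first $L$ acceptances. On $\mathcal B$, at least $r/2$ of the first $r+1$ planted vertices join a set of size $j\le L-r/2$. By (17), each such acceptance has conditional probability at most $2\theta_j\le CN^{-\varepsilon/8}$. Thus
$$\Pr(\mathcal B)\le2^L(CN^{-\varepsilon/8})^{r/2}\le N^{-c\log N}.$$
This proves the first bound in (16).

Off $\mathcal B$, at least $L$ vertices are accepted. Each possible sequence of the first $L$ has probability at most $C\prod_{j<L}2^j/N$. If $F\subseteq I_\infty$, this sequence forms a clique together with $F$. Put $f=|F|$. By (17), the number of such sequences containing exactly $i$ members of $F$ is at most
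$$C(2L)^i\prod_{j<L-i}N2^{-f-j}.$$
Their total probability is at most $C(2L\cdot2^L/N)^i\,2^{-f(L-i)}\le C'2^{-fL}$. Sum over $i\le f$ and add $\Pr(\mathcal B)$. ∎

**Lemma A.3.** *Let $s$ be as in Theorem 4.6, and put $\Delta=s/(5N^2)$. With probability $1-o(1)$,*
$$\max_vp_v=o(1),\qquad\max_{v\notin S}|p_v-\bar p|=o(\Delta),\qquad\min_{v\in S}p_v\ge\bar p+\Delta .$$

*Proof.* Call a graph *good* if it satisfies (16). The first claim holds for good graphs.

*Vertices outside $S$.* For a pair $e$, run the greedy process on $G+e$ and $G-e$ with the same proposals. The runs agree unless both endpoints of $e$ are accepted in $G+e$. So, if $G+e$ is good, toggling $e$ changes each $p_v$ by at most $C\ell^4/N^2$.

Fix $v,v'\notin S$ and reveal all pairs that meet neither. By symmetry, $p_v-p_{v'}$ has conditional mean zero. Reveal the remaining pairs, fewer than $2N$, one at a time. Each increment of the Doob martingale has absolute value at most
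$$C\ell^4/N^2+2\Pr(G\text{ is not good}\mid\text{pairs revealed earlier}).$$
The factor $2$ arises because the next pair is present with probability $1/2$.

By Doob's maximal inequality, the conditional probability above stays below $N^{-2}$ except with probability $N^2e^{-\ell^2}$. Stop the martingale if it does not, and apply Azuma's inequality. With probability at least $1-N^{-5}$,
$$|p_v-p_{v'}|\le C\ell^{9/2}N^{-3/2}=o(\Delta). \tag{18}$$
A union bound proves the second claim.

*Vertices in $S$.* For $v\in S$, form $G^v$ by deleting each edge from $v$ to $S\setminus\{v\}$ independently with probability $1/2$. This graph follows the planted model with clique $S\setminus\{v\}$. Continue to write $\bar p$ for the average over the complement of $S$. With probability $1-o(1)$, for every $v\in S$ at least $s/3$ edges are deleted and, by (18),
$$p_v(G^v)=\bar p(G^v)+o(\Delta).$$

Couple the greedy processes on $G$ and $G^v$ through their proposals. They agree unless $v$ is accepted in $G$. By (G1) and (16),
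$$|\bar p(G)-\bar p(G^v)|\le\frac{C\ell^2}N\cdot\frac{3\ell}{N-s}=o(\Delta).$$
Whether $v$ is accepted is decided at its first proposal, and the two runs agree until then. Acceptance in $G^v$ therefore implies acceptance in $G$.

With probability at least $s/(3N^2)$, the second proposal is $v$ and the first is joined to $v$ by a deleted edge. In that case $v$ is accepted only in $G$. Hence
$$p_v(G)-p_v(G^v)\ge\frac{n-1}n\cdot\frac s{3N^2}\ge\frac s{4N^2}.$$
The last three displays prove the third claim. ∎

Fix a graph satisfying (G1), (G2) and the conclusions of both lemmas. At field $y$, put $h_v=\beta/2+y_v$. In an update at $v$, the log-ratio of the posterior weights with and without $v$ is
$$2h_v-\beta\lambda c_v, \tag{19}$$
where $c_v$ counts the non-neighbors of $v$ in the current set, and $\infty\cdot0=0$. For either inner sampler, the update takes the less likely value with probability at most the exponential of minus the absolute value of (19).

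**Proof of part 2.** At $y=0$, the chain agrees with the greedy process for $N^{\log N}$ steps, except with probability $N^{\log N}e^{-\beta\min\{1,\lambda-1\}}$. Now apply (16).

**Proof of part 1.** Put $\zeta=\sqrt\beta\log N$ and $w=\beta\Delta/20$. Then $\delta\le\zeta=o(w)$ and $w=o(\beta)$.

Modify the inner chain so that an update is deterministic whenever (19) has absolute value at least $\zeta$. There are polynomially many updates, so this changes the output law by $o(1)$. Call $v$ *open* if $h_v\ge\zeta$ and *closed* if $h_v\le-\zeta$. For large $N$, the modified chain obeys three rules.

- An updated open vertex with $c_v=0$ is included.
- A closed vertex is never inserted.
- A vertex with $y_v\le\zeta$ is never inserted when $c_v\ge1$.

Let $\pi_{k,v}$ be the conditional expectation of $(1+\bar x_v)/2$ in iteration $k$, given the past. Measure elapsed time by $t=k\delta$. Then
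$$h_v(t)=\frac\beta2+\delta\sum_{l<k}(2\pi_{l,v}-1)+M_{k,v}. \tag{20}$$
Here $M_{k,v}$ is a martingale whose initial value and increments are sub-Gaussian with variance proxy $2\delta$. With probability $1-o(1)$, all $|M_{k,v}|$ are at most $\zeta$. We work on this event.

*Phase 1: the signal accumulates.* Let $T_1$ be the grid time nearest to $(\beta/2-w)/(1-2\bar p)$. Then $T_1=(\frac12+o(1))\beta$.

While every vertex is open and has $y_v\le\zeta$, each inner run is the greedy process, so $\pi_{k,v}=p_v$. By (20), Lemma A.3 and induction, these conditions hold up to $T_1$. At that time,
$$h_v=w+o(w)\quad(v\notin S),\qquad h_v\ge w+2\Delta T_1-o(w)\ge20w\quad(v\in S).$$

*Phase 2: almost all other vertices close.* Let $T_2$ be the grid time nearest to $T_1+5w$. On $[T_1,T_2]$, each $h_v$ moves by at most $5w+o(w)$. Thus $h_v\ge14w$ on $S$, and $y_v\le7w-\beta/2<0$ off $S$.

By the third rule, $I\setminus S$ is a clique throughout each inner run. By (G1), $\sum_{v\notin S}\pi_{k,v}\le3\ell$. Let $H$ consist of the vertices $v\notin S$ for which $\delta\sum_k\pi_{k,v}>w$ over this phase. Then $|H|\le18\ell$. Every $v\notin S\cup H$ satisfies
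$$h_v(T_2)\le w-5w+2w+o(w)\le-w .$$

*Phase 3: the planted clique is reinforced.* Consider an iteration in which $S$ is open, every vertex outside $S\cup H$ is closed, and $y_v<0$ off $S$. Extend the sequence of updated sites indefinitely, and look at its first $\lceil\log^2N\rceil$ terms in $S\cup H$.

Since $|H|\log^2N=o(s)$, these terms all lie in $S$ with probability $1-o(1)$. Given this, they are independent and uniform on $S$. By (G2), they include a non-neighbor of every vertex outside $S$, except with probability $N(2/3)^{\log^2N}$.

On this event, no vertex outside $S$ is ever inserted. Each vertex of $S$ enters at its first update and stays. Hence $\pi_{k,v}=o(1)$ off $S$, while on $S$,
$$\pi_{k,v}\ge1-\frac1n\sum_{j=1}^n\Big(1-\frac1N\Big)^j-o(1)\ge1-\frac Nn-o(1)\ge\frac78 .$$

The drift in (20) is therefore at least $3/4$ on $S$ and negative off $S$. At $T_2$, the conditions of this phase hold with a margin of order $w$. Since $\zeta=o(w)$, induction shows that they persist until the end.

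Finally, $\tilde Y_{K,v}<0$ off $S$. For $v\in S$,
$$\tilde Y_{K,v}\ge-\frac\beta2+\frac34(T-\delta-T_2)-2\zeta>0,$$
because $T\ge2\beta$ and $T_2=(\frac12+o(1))\beta$. The output is therefore $S$ with probability $1-o(1)$. Together with $\nu(S)=1-o(1)$, this proves part 1. ∎
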